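# THE EXACT ACCURACY THRESHOLD FOR GLOBAL SOLUTION OF STOCHASTIC MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS AND INDEPENDENT SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider lower-level wait-and-see programs with P-matrix linear complementarity constraints. The upper-level decision lies in a convex subset of a ball of radius $R$ in $\Re^n$. It acts, through a matrix of norm at most one, on parameters perturbed by independent shocks with a common law $\nu$ on $\Re^d$. The cost is $G$-Lipschitz in these parameters, and is convex and Lipschitz in its direct dependence on the decision. For every law $\nu$ with finite mean, we identify a number $\delta(\nu)\in[0,1]$ such that $\delta(\nu)GR$ is the exact threshold for global optimization with a fixed additive error. Above it, a randomized smoothing implicit programming method needs a number of objective evaluations and lower-level solves that is polynomial in $n$ and independent of all other dimensions. Below it, every randomized algorithm needs exponentially many evaluations in the worst case. The number $\delta(\nu)$ equals $0$ for continuous densities, $1$ for discrete laws, and $1/\sqrt d$ for the uniform law on a sphere. For mixtures of a continuous density and rational atoms, the problem is NP-hard below the same threshold, even with a linear objective.

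**Key words.** stochastic mathematical program with equilibrium constraints, implicit programming, wait-and-see, global optimization, complexity, tangent space to a measure.

## 1. Introduction.

In a stochastic mathematical program with equilibrium constraints (SMPEC) of the lower-level wait-and-see type, a leader chooses $x$, a random event $\omega$ is observed, and the followers reach an equilibrium $y(\omega)$. If the equilibrium is described by a linear complementarity problem (LCP), the program reads

$$
\begin{array}{ll}
\text{minimize} & E[f(x,y(\omega))]\\
\text{subject to} & x\in X,\quad 0\le y(\omega)\perp N(\omega)x+M(\omega)y(\omega)+q(\omega)\ge0 .
\end{array}\tag{1}
$$

Patriksson and Wynter (1999) studied existence and convexity for SMPECs. Lin, Chen and Fukushima (2003) gave a smoothing implicit programming method for (1) with finitely many events. Their theorem on global solutions requires a global solution of every smoothed subproblem, and these subproblems are nonconvex in general. Sampling methods leave the same task to be done (Shapiro and Xu 2008, Lin et al. 2009). The complexity bounds of Cui et al. (2023) yield global solutions when the implicit objective is convex, and approximate stationary points otherwise.

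Lin et al. (2003) expected randomness to add to the difficulty of equilibrium constraints. Yet continuous randomness can make the implicit objective differentiable (Burtscheidt et al. 2020). We ask which kinds of randomness make the problem *globally* tractable, and to what accuracy. We study the following form of (1):

$$
\begin{array}{ll}
\text{minimize} & \theta(x):=\displaystyle\sum_{\ell=1}^Lp_\ell\,E\big[f\big(x,y_\ell(N_\ell x+\xi)\big)\big]\\
\text{subject to} & x\in X\subseteq\Re^n,
\end{array}\tag{2}
$$

where $y_\ell(u)\in\Re^m$ solves

$$0\le y\perp M_\ell y+B_\ell u+q_\ell\ge0. \tag{3}$$

Scenario $\ell$ has probability $p_\ell$ and may affect all the coefficients. The shock $\xi=(\xi_1,\dots,\xi_r)\in\Re^{dr}$ is independent of the scenario and consists of $r$ independent blocks with law $\nu$. We fix $d$, a law $\nu$ on $\Re^d$ with finite mean, and positive constants $G,H,R$. The numbers $n,m,r,L$ are arbitrary. We assume throughout:

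**A1:** $X$ is a nonempty closed convex subset of $\{x\mid\|x\|\le R\}$, and $\|N_\ell\|\le1$ for each $\ell$.

**A2:** Each $M_\ell$ is a P-matrix, that is, its principal minors are positive.

**A3:** $f$ is continuously differentiable and convex in $x$. For $x\in X$, the function $g_\ell(x,u):=f(x,y_\ell(u))$ is $G$-Lipschitz in $u$ and satisfies $\|\nabla_xg_\ell(x,u)\|\le H$.

No convexity of $\theta$ is assumed. A point $x\in X$ is *$\epsilon$-optimal* if $\theta(x)\le\min_X\theta+\epsilon$. An *evaluation* returns $f$ and $\nabla f$ at a chosen point. Let $\mathcal N_\nu(n,\epsilon)$ be the least number of evaluations with which a randomized algorithm, given all data except $f$, finds an $\epsilon$-optimal point with probability at least $1/2$ on every instance with $n$ upper-level variables.

In Section 2 we define the *defect* $\delta(\nu)\in[0,1]$ of the shock law. Our main result, Theorems 1 and 2, is that

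$$
\begin{array}{ll}
\mathcal N_\nu(n,\epsilon)\le(2n)^C & \text{if }\ \epsilon>\delta(\nu)GR,\\[2pt]
\mathcal N_\nu(n,\epsilon)\ge\tfrac12\exp(cn)-1 & \text{if }\ 0<\epsilon<\delta(\nu)GR,
\end{array}
$$

with positive constants $C,c$ independent of $n$. The method behind the upper bound solves one LCP and makes at most one projection onto $X$ per evaluation. For mixtures of a continuous density and rational atoms, Theorem 3 gives NP-hardness below the same threshold with a linear $f$. Theorem 4 shows that, for bounded shocks, no polynomial of fixed degree suffices for all accuracies.

EXAMPLE 1 A supplier spreads a promotional effort $x$ over $r$ markets. Demand in market $i$ is shifted by the promotion and by a local weather shock $\xi_i\in\Re$, after which the vendors reach an equilibrium (3). Suppose that A1–A3 hold.

- If the weather is modelled by finitely many types, the threshold is $GR$, as for a deterministic problem.
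- If the shock is uniform on an interval, however short, the threshold is $0$.
- If the day is dry ($\xi_i=0$) with probability $\alpha$, and the shock has a continuous density otherwise, the threshold is $\sqrt\alpha\,GR$.

The existence of a density does not decide the matter. The uniform law on a nowhere dense compact subset of $\Re$ of positive measure has a bounded density and defect $1$. The uniform law on a sphere in $\Re^d$, $d\ge2$, is singular to all its nontrivial translates and has defect $1/\sqrt d$.

Several ingredients come from other fields. The definition of the defect adapts the tangent space to a measure of Bouchitté et al. (1997). For $d=1$, its vanishing is Hamza's condition for the closability of a Dirichlet form (see Fukushima et al. 1994, Section 3.1). Shepp (1965) answered the related question of when independent variables can be distinguished from a translate by an arbitrary test. For Gaussian noise, De et al. (2021) used gradients of a smoothed function to find its few relevant directions. The global guarantees for smoothing methods of Hazan et al. (2016) and Kleinberg et al. (2018) assume convexity properties of the smoothed objective. Our upper bound uses the usual estimate for projected stochastic gradients (Nemirovski et al. 2009), the entropy inequality for a change of measure, and gradients at a random point of a segment (cf. Cutkosky et al. 2023). To our knowledge, the threshold and its connection with the geometry of $\nu$ are new.

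*Organization of the paper:* Section 2 computes the defect, presents the method and proves the upper bound. Section 3 contains the lower bounds. Section 4 concludes.

*Notation used in the paper:* We write $x[i]$ for a coordinate, $u_i\in\Re^d$ for a block of $u\in\Re^{dr}$, $\nabla_i$ for the gradient in that block, and $N_{\ell,i}$ for the corresponding $d$ rows of $N_\ell$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu;\Re^d)$. Further, $t_+=\max(t,0)$, $\Pi_X$ is the projection onto $X$, and $\mathrm{KL}$ is relative entropy.

## 2. A smoothing implicit programming method above the threshold.

### 2.1. Preliminaries.

DEFINITION 1 A field $w\in L^2(\nu;\Re^d)$ is *admissible* if there is a bounded measurable function $s$, called its *score*, such that

$$\int\nabla\phi^Tw\,d\nu=\int\phi\,s\,d\nu,\qquad\forall\phi\in C_c^\infty(\Re^d).\tag{4}$$

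Let $\mathcal T_\nu$ be the closure of the linear space of admissible fields. Identifying $e\in\Re^d$ with a constant field, we define the *defect* by

$$\delta=\delta(\nu):=\max_{\|e\|=1}\ \min_{w\in\mathcal T_\nu}\|e-w\|_\nu .$$

Equation (4) says that moving each point $z$ by $tw(z)$ has the same first-order effect as reweighting $\nu$ by $1+ts$. Thus $\delta$ measures the part of a translation that reweighting cannot imitate. It is unchanged by dilations of $\nu$.

Since $\nu$ has finite mean, multiplication by dilated cutoff functions extends (4) to all smooth $\phi$ with bounded gradient. In particular, $\int s\,d\nu=0$. The orthogonal projection of $e$ onto $\mathcal T_\nu$ is linear in $e$, so it has the form $P(\cdot)e$ for a square integrable matrix field $P$. We have

$$\|Pe\|_\nu\le\|e\|,\qquad\|e-Pe\|_\nu\le\delta\|e\|.\tag{5}$$

The next proposition gives all the values quoted in Section 1. Its two parts are versions of results of Bouchitté et al. and of Hamza, which we prove for the present definition.

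PROPOSITION 1 *(i) Let $\nu=\sum_j\nu_j$ be a finite or countable sum of mutually singular measures. Suppose that $\nu_j$ has a positive continuous density $\rho_j$ with respect to the volume on a smooth embedded submanifold $\Sigma_j$ without boundary, where points and open sets are allowed. Then, for $\nu_j$-almost every $z$, $P(z)$ is the orthogonal projector onto the tangent space of $\Sigma_j$ at $z$, and*

$$\delta^2=\lambda_{\max}\Big(\int(I-P(z))\,d\nu(z)\Big).$$

*(ii) Let $d=1$ and let $\rho$ be the density of the absolutely continuous part of $\nu$. Let $U$ be the open set of points near which $1/\rho$ is Lebesgue integrable, with $1/0=\infty$. Then $\delta^2=1-\int_U\rho\,dt$.*

PROOF: (i) Choose disjoint Borel sets $E_j\subseteq\Sigma_j$ carrying the $\nu_j$. Let $v$ be a smooth compactly supported tangent field on $\Sigma_j$. By the divergence theorem, $1_{E_j}v/\rho_j$ is admissible with score $-1_{E_j}(\operatorname{div}_{\Sigma_j}v)/\rho_j$. These fields span a dense subspace of the square integrable tangent fields.

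Conversely, let $w$ be admissible and let $\chi$ be smooth. Take $\varphi\in C_c^\infty(\Re^d)$ and $c\in C_c^\infty(\Re)$ with $c'(0)=1$, and apply (4) to $\phi=\tau\varphi\,c(\chi/\tau)$. As $\tau\to0$, dominated convergence gives $\int_{\{\chi=0\}}\varphi\,\nabla\chi^Tw\,d\nu=0$. Hence $\nabla\chi^Tw=0$ holds $\nu$-almost everywhere on $\{\chi=0\}$. Applying this to local defining functions of $\Sigma_j$ shows that $w$ is tangent. So $\mathcal T_\nu$ consists of the square integrable tangent fields, and (i) follows.

(ii) Remove from $U$ a Lebesgue null set carrying the singular part of $\nu$, and call the remainder $U_0$. It suffices to show that $P=1_{U_0}$.

If $w$ is admissible, the distributional derivative of $w\nu$ is the finite measure $-s\nu$. Hence $w\nu=\psi\,dt$ with $\psi$ of bounded variation. So $w=0$ almost everywhere for the singular part, and $\psi=w\rho$. Near a continuity point of $\psi$ at which $\psi\ne0$, the function $1/\rho$ is bounded by a multiple of the integrable function $w^2\rho$, so the point lies in $U$. Therefore $w=0$ holds $\nu$-almost everywhere outside $U_0$.

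Next, $dt/\rho$ is a Radon measure on $U$, so $\rho$ can be approximated in $L^2(U,dt/\rho)$ by continuous functions with compact support in $U$. The function $F(t)=\int_{-\infty}^t\rho$ maps $U$ homeomorphically onto an open set. By uniform approximation, we may therefore take the approximants in the form $\psi=h\circ F$ with $h\in C_c^1(F(U))$. The field $w=1_{U_0}\psi/\rho$ is admissible with score $-1_{U_0}h'\circ F$, and $\|w-1_{U_0}\|_\nu^2=\int_U(\psi-\rho)^2\,dt/\rho$. Thus $1_{U_0}\in\mathcal T_\nu$, which proves $P=1_{U_0}$. □

By A2, the solution $y_\ell(u)$ exists, is unique, and is continuous and piecewise affine in $u$ (Cottle et al. 1992). Its support is constant on the interior of each full-dimensional piece. Hence, for almost every $u$, the gradient of $g_\ell$ is obtained from one LCP, one evaluation, and one linear system with the principal submatrix of $M_\ell$ on that support.

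### 2.2. Method.

Let $\epsilon>\delta GR$, and choose $\eta\in(0,1/2]$ with $(\delta+26\eta)GR\le\epsilon$. Fix a bounded measurable matrix field $A$ such that

$$\|(A-P)e\|_\nu\le\eta\|e\|/2,\qquad\forall e\in\Re^d.\tag{6}$$

A truncation of $P$ will do, so $A$ depends only on $\nu$ and $\eta$. In the cases of Proposition 1 we may take $A=P$, and if $\delta=0$ we take $A=I$. Set

$$\mu=\frac{\eta R}{\sqrt{dr}},\quad V=H+G\max\{1,\sup_z\|A(z)\|\},\quad\beta=\frac{\eta GR}{V^2},\quad T=\Big\lceil\frac{4V^2}{\eta^2G^2}\Big\rceil .$$

A *sample* $\omega=(\ell,\xi,J,\zeta,\gamma)$ is drawn as follows. We denote its law by $\pi$.

1. Draw $\ell$ and $\xi$ as in (2).
2. Put each block index $i$ into $J$ independently, with probability $a_{\ell,i}=\|N_{\ell,i}\|_F^2/(2n)$. By A1, $\sum_ia_{\ell,i}\le1/2$.
3. Draw independent standard normal vectors $\zeta_i\in\Re^d$ for $i\in J$ and $\gamma\in\Re^{dr}$. Set $\zeta_i=0$ for $i\notin J$.

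Put $u(x,\omega)=N_\ell x+\xi+\zeta+\mu\gamma$. The term $\mu\gamma$ smooths the implicit function, and $\zeta$ lets a few blocks jump. Let $A_i=I$ for $i\in J$ and $A_i=A(\xi_i)$ otherwise. For two samples $\omega,\omega'$ with scenarios $\ell,\ell'$, define

$$v(x,\omega,\omega')=\sum_{i=1}^rN_{\ell,i}^TA_i^T\,\nabla_ig_\ell(x,u(x,\omega))+\nabla_xg_{\ell'}(x,u(x,\omega')).\tag{7}$$

By A1 and A3, $\|v\|\le V$. A *run* starts at $x^{(0)}=\Pi_X(0)$ and uses independent samples to compute

$$x^{(k+1)}=\Pi_X\big(x^{(k)}-\beta\,v(x^{(k)},\omega_k,\omega_k')\big),\qquad k=0,\dots,T-1.$$

The method performs independent runs, estimates $\theta$ at all their iterates from fresh draws of $(\ell,\xi)$, and returns the iterate with the smallest estimate.

### 2.3. Global behavior of the iterates.

Let $x^*$ be a global solution of (2). We show that there is another sampling law, at relative entropy $O(\log 2n)$ from the true one, under which $-v$ points on average towards $x^*$ up to an error governed by $\delta$. This law depends on $x^*$ and is used only in the analysis.

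LEMMA 1 *There is a constant $K_0=K_0(\nu,R,\eta)$ with the following property. For each $x\in X$ there is a law $Q_x$ of $(\omega,\omega')$, measurable in $x$, such that $\mathrm{KL}(Q_x\,\|\,\pi\otimes\pi)\le K_0\log(2n)$ and*

$$E_{Q_x}\big[v^T(x-x^*)\big]\ge\theta(x)-\theta(x^*)-\delta G\|x-x^*\|-22\eta GR.\tag{8}$$

PROOF: *Construction.* Choose a matrix field $W$ with admissible columns and $\|(W-P)e\|_\nu\le\eta\|e\|/2$ for all $e$. Let $s$ be the vector of their scores. Choose $\lambda\in(0,R]$ with $\lambda\sup\|s\|\le\eta$. Put $j_0=4R^2/\lambda^2$, and choose $\tau\in(0,1]$ with $\tau\sqrt{dj_0}\le\eta R$.

Given $\ell$, let

$$b=N_\ell(x^*-x),\qquad J^*=\{i\mid\|b_i\|>\lambda\}.$$

Then $\|b\|\le\|x-x^*\|\le2R$ and $|J^*|\le j_0$. For $t\in[0,1]$, define a law $\pi_t$ of one sample as follows. The variables $\ell$ and $\gamma$ are drawn as before, and $J=J^*$. Given $\ell$, the remaining variables are independent, with

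$$\xi_i\sim(1+t\,s^Tb_i)\,\nu\quad(i\notin J^*),\qquad\xi_i\sim\nu,\ \ \zeta_i\sim\mathrm{Normal}(tb_i,\tau^2I)\quad(i\in J^*).$$

These are probability laws because $\int s\,d\nu=0$ and $|s^Tb_i|\le\eta$ for $i\notin J^*$. Set $Q_x=\big(\int_0^1\pi_t\,dt\big)\otimes\pi_1$.

*Entropy.* For $i\in J^*$ we have $\|N_{\ell,i}\|_F\ge\lambda/(2R)$, so $a_{\ell,i}\ge1/(2nj_0)$. Since $-\log(1-a)\le2a$ on $[0,1/2]$,

$$-\log\pi(J=J^*\mid\ell)\le j_0\log(2nj_0)+1 .$$

The reweighted blocks contribute at most $\sum_{i\notin J^*}\int(s^Tb_i)^2d\nu\le j_0$ to the relative entropy. The jumps contribute at most $j_0d\log(1/\tau)+2R^2$. Additivity and convexity of relative entropy give the first assertion.

*Transport.* Fix $\ell$, and write $E_t$ for expectation under $\pi_t$ given $\ell$. Under $E_0$, the vector $\xi$ has its original law. Define

$$w_{t,i}=\frac{W(\xi_i)b_i}{1+t\,s(\xi_i)^Tb_i}\quad(i\notin J^*),\qquad w_{t,i}=0\quad(i\in J^*).$$

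For every smooth function $\varphi$ on $\Re^{dr}$ with bounded gradient and every $c\in\Re^{dr}$,

$$\frac{d}{dt}E_t\,\varphi(\xi+tc)=E_t\big[\nabla\varphi(\xi+tc)^T(c+w_t)\big].\tag{9}$$

Indeed, the density $\prod_{i\notin J^*}(1+t\,s(\xi_i)^Tb_i)$ is a polynomial in $t$ with bounded coefficients. Differentiating its $i$th factor and applying (4) in $\xi_i$ produces the term $\nabla_i\varphi^Tw_{t,i}$.

For $i\notin J^*$ and any field $a\in L^2(\nu;\Re^d)$,

$$E_t\|w_{t,i}-a(\xi_i)\|^2=\int\frac{\|Wb_i-(1+t\,s^Tb_i)a\|^2}{1+t\,s^Tb_i}\,d\nu\le\frac{\big(\|Wb_i-a\|_\nu+\eta\|a\|_\nu\big)^2}{1-\eta}.$$

Take $a=Ab_i$ and $a=b_i$. By (5), (6) and $(1-\eta)^{-1/2}\le1+\eta$, we obtain

$$E_t\|w_{t,i}-A_ib_i\|^2\le(5\eta)^2\|b_i\|^2,\qquad E_t\|w_{t,i}-b_i\|^2\le(\delta+4\eta)^2\|b_i\|^2.\tag{10}$$

Now let $h$ be smooth with $\|\nabla h\|\le G$. Let $\bar h$ be its convolution with $\mathrm{Normal}(0,\tau^2I)$ in the blocks of $J^*$, so that $|\bar h-h|\le\eta GR$. Let $\hat b$ agree with $b$ on $J^*$ and vanish elsewhere. Then $E_th(\xi+\zeta)=E_t\bar h(\xi+t\hat b)$, and the analogous identity for gradients holds conditionally on $\xi$.

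Integrate (9) over $[0,1]$ with $\varphi=\bar h$ and $c=\hat b$. The first bound in (10) and the Cauchy–Schwarz inequality yield

$$\int_0^1E_t\sum_i\nabla_ih(\xi+\zeta)^TA_ib_i\,dt\le E_1h(\xi+\zeta)-E_0h(\xi)+11\eta GR.\tag{11}$$

Integrate (9) again with $\varphi=\bar h(\cdot+b)$ and $c=\hat b-b$. The second bound in (10) yields

$$E_1h(\xi+\zeta)\le E_0h(\xi+b)+\delta G\|b\|+9\eta GR.\tag{12}$$

*Descent.* Put

$$h(z)=E_\gamma\,g_\ell(x,N_\ell x+z+\mu\gamma),\qquad h^*(z)=E_\gamma\,g_\ell(x^*,N_\ell x+z+\mu\gamma).$$

Both functions are smooth and $G$-Lipschitz, and each differs by at most $\eta GR$ from its version with $\mu=0$. Multiply (7) by $x^*-x$. Given that its scenario is $\ell$, the first term has $Q_x$-expectation equal to the left side of (11). Given that its scenario is $\ell$, the second term has expectation at most $E_1[h^*(\xi+\zeta)-h(\xi+\zeta)]$, by convexity in $x$. Add these bounds, apply (12) to $h^*$, and average over $\ell$:

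$$E_{Q_x}\big[v^T(x^*-x)\big]\le\sum_\ell p_\ell\,E_0\big[h^*(\xi+b)-h(\xi)\big]+\delta G\|x-x^*\|+20\eta GR .$$

Since $N_\ell x+b=N_\ell x^*$, the sum is at most $\theta(x^*)-\theta(x)+2\eta GR$. This proves (8). □

LEMMA 2 *With probability at least $(2n)^{-C_0}$, a run contains a $(\delta+24\eta)GR$-optimal iterate. Here $C_0$ depends only on $\nu,G,H,R,\eta$.*

PROOF: Let $\mathcal E$ be this event and $\mathbb P$ the law of the samples of a run. Let $\mathbb Q$ be the law obtained by drawing the $k$th pair of samples from $Q_{x^{(k)}}$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le TK_0\log(2n)$.

Put $D_k=\|x^{(k)}-x^*\|$. Since $\Pi_X$ is nonexpansive, $D_0\le R$. Let $\sigma$ be the first $k$ such that $x^{(k)}$ is $(\delta+24\eta)GR$-optimal, or $D_k>(1+\eta)R$, or $k=T$. For $k<\sigma$, the right side of (8) at $x^{(k)}$ is at least $\eta GR$. Hence

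$$E_{\mathbb Q}[D_{k+1}^2\mid\text{past}]\le D_k^2-2\beta\eta GR+\beta^2V^2=D_k^2-(\eta GR/V)^2 .$$

By optional stopping, $D_\sigma^2+\sigma(\eta GR/V)^2$ has $\mathbb Q$-expectation at most $R^2$. Outside $\mathcal E$, this variable is at least $(1+\eta)^2R^2$ by the choice of $T$. Therefore $\mathbb Q(\mathcal E)\ge1-(1+\eta)^{-2}\ge\eta$.

The data processing inequality, applied to the indicator of $\mathcal E$, gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2 .$$

The assertion follows with $C_0=(TK_0+1)/\eta$. □

THEOREM 1 *Suppose that A1–A3 hold and $\epsilon>\delta(\nu)GR$. There is a constant $C=C(\nu,G,H,R,\epsilon)$ such that, for each integer $j\ge1$, the method finds an $\epsilon$-optimal point of (2) with probability at least $1-2^{-j}$, using at most $j^2(2n)^C$ samples, evaluations, LCP solves and projections.*

PROOF: Perform $\lceil(j+1)(2n)^{C_0}\rceil$ runs. By Lemma 2, except with probability $2^{-j-1}$, some iterate is $(\delta+24\eta)GR$-optimal.

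Estimate $\theta$ at all iterates from the same fresh draws of $(\ell,\xi)$. For $x\in X$ we have $\|x-x^{(0)}\|\le R$, and so

$$|g_\ell(x,N_\ell x+\xi)-g_\ell(x^{(0)},N_\ell x^{(0)}+\xi)|\le(G+H)R .$$

By Hoeffding's inequality and a union bound, $O(j+\log2n)$ draws estimate all the differences $\theta(x)-\theta(x^{(0)})$ within $\eta GR$, except with probability $2^{-j-1}$. The selected iterate is then $(\delta+26\eta)GR$-optimal. Counting the operations completes the proof. □

The remaining work per evaluation is polynomial in the size of the data. Here we count real arithmetic operations and assume exact sampling.

## 3. Lower bounds.

We now show that complementarity constraints can filter out the shocks while retaining any fraction $\kappa<\delta$ of the leader's action. Dividing $x$ and $\xi$ by $R$, and $f$ by $GR$, leaves $\delta$ unchanged. We therefore take $G=R=1$ in this section. In all instances below, $L=1$ and $f$ does not depend on $x$.

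### 3.1. Filtering the shocks.

A *circuit* is a finite sequence of operations, each forming an affine combination of the inputs and earlier results, or the maximum of two of them. Circuits can compute minima and the function $\mathrm{clip}(t;c):=\max\{-c,\min\{t,c\}\}$, $c\ge0$. Every continuous piecewise affine function on $\Re^d$ with finitely many pieces is a maximum of minima of affine functions (Ovchinnikov 2002), and hence is computed by a circuit.

LEMMA 3 *A map computed by a circuit has the form $u\mapsto Zy(u)$, where $Z$ is a matrix and $y(u)$ solves an LCP (3) whose matrix is lower triangular and positive definite. For a rational circuit, the data can be computed in polynomial time.*

PROOF: Write $\max\{a,b\}=a+(b-a)_+$, and store each result $t$ as $t_+-(-t)_+$. The circuit becomes a list of equations $y[i]=(l_i)_+$, with $l_i$ affine in $u,y[1],\dots,y[i-1]$. Each is equivalent to $0\le y[i]\perp y[i]-l_i\ge0$. The resulting matrix $M$ is unit lower triangular.

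Multiplying the rows of the LCP by $D=\mathrm{diag}(K^{-2i})$ does not change its solution. For an integer $K>m\max_{i,j}|M_{ij}|$, we have $\|D^{1/2}MD^{-1/2}-I\|<1$, so $DM$ is positive definite. □

DEFINITION 2 Let $\kappa,\eta,\tau\in(0,1)$ and $\Lambda\ge1$. A *$(\kappa,\eta,\tau)$-detector with constant $\Lambda$* consists of a unit vector $e\in\Re^d$ and continuous piecewise affine functions $\phi,\psi$ on $\Re^d$, with finitely many pieces, such that:

(a) $|\phi|\le\tau$, $\psi$ is $\Lambda$-Lipschitz, and $\|\nabla\phi\|^2\le\psi\le\Lambda$ Lebesgue almost everywhere;

(b) $\int\psi\,d\nu\le1-3\eta$;

(c) $\big|\tfrac12\int[\phi(z+te)-\phi(z-te)]\,d\nu(z)-\kappa t\big|\le\eta|t|$ for $|t|\le1/\Lambda$.

LEMMA 4 *(i) If $0<\kappa<\delta$, a $(\kappa,\eta,\tau)$-detector exists for every sufficiently small $\eta$ and every $\tau$.*

*(ii) Suppose that the atoms of $\nu$ have rational coordinates and total mass $\alpha$, and that $0<\kappa<\sqrt\alpha$. For every sufficiently small fixed $\eta$, there are detectors for all sufficiently small rational $\tau$ with $\Lambda=O(1/\tau)$. They are given by rational circuits computable from $\tau$ in polynomial time.*

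PROOF: (i) Let $e$ attain the maximum in Definition 1, and fix $\kappa<\kappa_1<\kappa_2<\delta$. Suppose that, for some $K>0$,

$$\int\nabla\varphi^Te\,d\nu\le\kappa_2\|\nabla\varphi\|_\nu+K\int|\varphi|\,d\nu,\qquad\forall\varphi\in C_c^\infty(\Re^d).\tag{13}$$

Apply the Hahn–Banach theorem to the subspace of pairs $(\nabla\varphi,\varphi)$ in $L^2(\nu;\Re^d)\times L^1(\nu)$. It gives a field $a$ with $\|a\|_\nu\le\kappa_2$ and a bounded $s$ such that $\int\nabla\varphi^T(e-a)\,d\nu=\int\varphi s\,d\nu$ for all $\varphi$. Then $e-a$ is admissible, which contradicts $\kappa_2<\delta$.

Thus (13) fails for each $K$. After normalization, we obtain $\varphi$ with

$$\|\nabla\varphi\|_\nu=1,\qquad\int\nabla\varphi^Te\,d\nu>\kappa_2,\qquad\int|\varphi|\,d\nu\le1/K .$$

Let $c:\Re\to[-\tau,\tau]$ be smooth, with $0\le c'\le1$ and $c(t)=t$ for $|t|\le\tau/2$. By the Markov and Cauchy–Schwarz inequalities,

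$$\int\nabla(c\circ\varphi)^Te\,d\nu\ge\kappa_2-\sqrt{2/(K\tau)}\ge\kappa_1$$

for large $K$. A suitable multiple $\phi_0\in C_c^\infty$ of $c\circ\varphi$ therefore satisfies

$$|\phi_0|\le\tau,\qquad\int\nabla\phi_0^Te\,d\nu=\kappa,\qquad\|\nabla\phi_0\|_\nu\le\kappa/\kappa_1 .$$

Let $5\eta\le1-(\kappa/\kappa_1)^2$. Let $\phi$ and $\psi$ be the piecewise affine interpolants of $\phi_0$ and $\|\nabla\phi_0\|^2+\eta$ on the standard triangulation of a cubic grid. For a sufficiently fine grid, $\phi-\phi_0$ is $(\eta/2)$-Lipschitz, $\|\nabla\phi\|^2\le\psi$ almost everywhere, and $\psi\le\|\nabla\phi_0\|^2+2\eta$ everywhere. This gives (b), and it gives (a) for large $\Lambda$. Taylor's formula for $\phi_0$ gives (c) for large $\Lambda$.

(ii) Choose finitely many atoms $a_j$ with total mass $\alpha'>\kappa^2$, and let $4\eta<1-\kappa^2/\alpha'$. Choose a rational $c>0$ with $|c\alpha'-\kappa|\le\eta/2$ and $c^2\alpha'\le1-4\eta$. Let $e$ be the first coordinate vector, put $\lambda=\tau/(2c)$, and define

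$$\phi(z)=c\sum_j\mathrm{clip}\big(e^T(z-a_j);\,(2\lambda-\|z-a_j\|_\infty)_+\big),$$

$$\psi(z)=c^2\sum_j\min\big\{1,\,(3-\|z-a_j\|_\infty/\lambda)_+\big\}.$$

For small $\tau$, the cubes of radius $3\lambda$ about the $a_j$ are disjoint and have total mass $\alpha'+o(1)$. This gives (a) and (b) with $\Lambda=\max\{1,c^2\}/\lambda$. For $|t|\le\lambda$, the quantity $\frac12[\phi(z+te)-\phi(z-te)]$ equals $ct$ at each $a_j$, is at most $c|t|$ in absolute value on the cubes, and vanishes elsewhere. This gives (c). □

LEMMA 5 *Suppose that a $(\kappa,\eta,\tau)$-detector is given with $\tau\le\eta/\sqrt n$. Let $p\ge2\Lambda/(\eta\tau)$ be an even integer and $r=np^2$. There are a matrix $N$ with $\|N\|=1$ and a 1-Lipschitz map $S:\Re^{dr}\to\Re^n$, computed by a circuit, such that*

$$E\|S(Nx+\xi)-\kappa x\|\le3\eta\qquad\text{whenever }\|x\|\le1.\tag{14}$$

PROOF: Index the blocks by $(j,i)$ with $1\le j\le n$ and $1\le i\le p^2$. Let $(Nx)_{j,i}=(-1)^ix[j]e/p$, so that $N$ is an isometry. Define

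$$\Phi_j(u)=\frac1p\sum_i(-1)^i\phi(u_{j,i}),\qquad\Psi_j(u)=\frac1{p^2}\sum_i\psi(u_{j,i}),$$

$$S(u)[j]=\mathrm{clip}\Big(\Phi_j(u);\ \frac2\eta\big(1-\Psi_j(u)\big)_+\Big).$$

The second argument of clip has Lipschitz constant at most $2\Lambda/(\eta p)\le1$. Almost everywhere on $\{\Psi_j<1\}$ we have $\|\nabla\Phi_j\|^2\le\Psi_j<1$, while $S[j]=0$ on $\{\Psi_j\ge1\}$. Hence the Lipschitz function $S[j]$ has gradient of norm at most one almost everywhere, and is 1-Lipschitz. Different coordinates of $S$ use disjoint blocks, so $S$ is 1-Lipschitz.

Let $u=Nx+\xi$. By (c), the mean $\bar\Phi_j$ of $\Phi_j$ satisfies $|\bar\Phi_j-\kappa x[j]|\le\eta|x[j]|$, and thus $|\bar\Phi_j|\le2$. By independence, $\Phi_j$ has variance at most $\tau^2$. Likewise, $\Psi_j$ has mean at most $1-3\eta+\Lambda/p\le1-2\eta$ and variance at most $\Lambda^2/p^2$. By Chebyshev's inequality, $\Psi_j>1-\eta$ has probability at most $\tau^2/4$. Since clip is nonexpansive in its first argument,

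$$|S[j]-\bar\Phi_j|\le|\Phi_j-\bar\Phi_j|+2\cdot1_{\{\Psi_j>1-\eta\}} .$$

The right side has root mean square at most $2\tau$. Thus the left side of (14) is at most $2\tau\sqrt n+\eta\le3\eta$. □

### 3.2. Intractability below the threshold.

Once the shocks are filtered out, we can hide a direction in the objective, in the manner of Nemirovski and Yudin (1983). For $\eta>0$, fix a continuously differentiable function $h$ with $0\le h'\le1$, $h(t)=0$ for $t\le\eta/2$, and $h(t)\ge t-\eta$. For a unit vector $w\in\Re^n$ and $\beta\in(0,1)$, put

$$F_w(z)=-\frac{h(w^Tz-\beta\|z\|)}{1+\beta},\qquad\mathcal K_w=\{z\mid w^Tz>\beta\|z\|\}.\tag{15}$$

The function $F_w$ is nonpositive, continuously differentiable and 1-Lipschitz. It vanishes with its gradient outside the cone $\mathcal K_w$.

THEOREM 2 *If $0<\epsilon<\delta(\nu)GR$, there is $c>0$ such that $\mathcal N_\nu(n,\epsilon)\ge\frac12\exp(cn)-1$ for all $n$.*

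PROOF: Recall that we may take $G=R=1$. Fix $\kappa\in(\epsilon,\delta)$ and a small $\eta$ with $\kappa-9\eta>\epsilon$. Lemmas 3, 4(i) and 5 give $N$ and an LCP such that $S(u)=Zy(u)$ is 1-Lipschitz and satisfies (14). Let $X$ be the unit ball and $f_w(y)=F_w(Zy)$, with $\beta=\eta$. Then A1–A3 hold, and the objective $\theta_w$ satisfies $|\theta_w(x)-F_w(\kappa x)|\le3\eta$. Hence

$$\theta_w(w)\le-\kappa+6\eta,\qquad\theta_w(x)\ge-3\eta\quad(x\in X\setminus\mathcal K_w).$$

So every $\epsilon$-optimal point lies in $\mathcal K_w$.

Consider an algorithm that makes at most $k$ evaluations. Fix its random choices and run it on $f\equiv0$. Let $y^1,\dots,y^k$ be the $y$-components of its queries and $\hat x$ its output. If none of $Zy^1,\dots,Zy^k,\hat x$ lies in $\mathcal K_w$, the algorithm behaves identically on $f_w$ and fails.

Let $w$ be uniform on $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, a fixed vector lies in $\mathcal K_w$ with probability at most $\exp(-n\eta^2/2)$. Averaging over $w$ and the random choices, success with probability $1/2$ on every instance requires $(k+1)\exp(-n\eta^2/2)\ge1/2$. □

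In Theorem 2, $f$ is a black box, and for a general law the size of the LCP need not be polynomial in $n$. Both features can be removed when the defect comes from atoms. We use the PCP theorem in the following form (Arora et al. 1998): for some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a fraction $\gamma$ of the clauses. The proof passes through norm maximization over polytopes, whose inapproximability is due to Brieden (2002). Building the norm from planar approximations follows Ben-Tal and Nemirovski (2001).

THEOREM 3 *Suppose that the atoms of $\nu$ have rational coordinates and total mass $\alpha$. Let $G=R=1$ and fix $0<\epsilon<\sqrt\alpha$. Finding an $\epsilon$-optimal point of (2) under A1–A3 is NP-hard, even if $L=1$, $f$ is linear, $M_1$ is triangular and positive definite, and $X$ is a polytope given by rational inequalities. If the nonatomic part of $\nu$ has a density that is continuous on an open set carrying it, then $\sqrt\alpha=\delta(\nu)$.*

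PROOF: The last assertion follows from Proposition 1(i). Fix $\kappa\in(\epsilon,\sqrt\alpha)$ and a small rational $\eta$ with $\kappa-9\eta>\epsilon$.

*The polytope.* Consider a formula with $k$ clauses. Give its variables values in $[-1,1]$, and give a negated literal the opposite value. Require the three literal values in each clause to sum to at least $-1$. Let $t_1,\dots,t_{3k}$ be the values of the literal occurrences. The vectors $z\in\Re^{6k}$ with coordinates $(1\pm t_i)/(6k)$ form a nonempty polytope $Y$ of probability vectors, and

$$3k\|z\|^2=\frac12+\frac1{6k}\sum_it_i^2\le1 .$$

A satisfying assignment attains equality. Suppose instead that every assignment violates at least $\gamma k$ clauses, and round the variables by their signs. In a violated clause, the three values are nonpositive and sum to at least $-1$, so their squares sum to at most $1$. Hence $3k\|z\|^2\le1-\gamma/3$ on $Y$.

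Fix an even $j$ with $(1-\gamma/3)^{j/2}\le\eta$. Let $Y_j$ be the set of probability vectors on words of length $j$ over $6k$ letters with the following property: for each proper prefix, the masses of its one-letter extensions form a nonnegative multiple of a point of $Y$. Homogenizing the constraints of $Y$ describes $Y_j$ by polynomially many linear inequalities. By induction on the length,

$$\max_{Y_j}\|z\|^2=\big(\max_Y\|z\|^2\big)^j.$$

Put $X=(3k)^{j/2}Y_j\subseteq\Re^n$, where $n=(6k)^j$. Then $\max_X\|x\|$ equals $1$ in the satisfiable case and is at most $\eta$ in the other case.

*The objective.* Choose a set $\mathcal A$ of $O(n/\eta)$ rational nonnegative vectors in the unit disc such that each nonnegative unit vector is within $\eta/n$ of $\mathcal A$. Define

$$\varrho_1(z)=|z[1]|,\qquad\varrho_i(z)=\max_{a\in\mathcal A}\big(a[1]\varrho_{i-1}(z)+a[2]\,|z[i]|\big).$$

The function $\varrho_n$ is convex and positively homogeneous, and $(1-\eta)\|z\|\le\varrho_n(z)\le\|z\|$. It is therefore 1-Lipschitz.

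Apply Lemmas 4(ii) and 5 with $\tau$ a small rational multiple of $1/n$ and $p=O(n^2)$. The function $-\varrho_n\circ S$ is 1-Lipschitz and has a rational circuit of polynomial size. By Lemma 3, it equals $f(y(u))$ for a linear $f$ and an LCP of the required kind. By (14),

$$\big|\theta(x)+\kappa\|x\|\big|\le4\eta,\qquad x\in X .$$

In the satisfiable case, every $\epsilon$-optimal $x$ has $\|x\|\ge\kappa\|x\|\ge\kappa-8\eta-\epsilon>\eta$. In the other case, $\|x\|\le\eta$. So an $\epsilon$-optimal point distinguishes the two cases. □

### 3.3. The degree of the polynomial.

Our last result applies, for example, to the uniform law on an interval, which has defect $0$. It shows that the dependence on $n$ in Theorem 1 cannot be removed, and that the exponent must depend on $\epsilon$.

THEOREM 4 *Suppose that $\nu$ has bounded support. For every integer $k\ge1$, there are $\epsilon>0$ and $K>0$ such that $\mathcal N_\nu(n,\epsilon)\ge\frac12\binom nk-K$ for all $n\ge k$.*

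PROOF: Let $e$ be a unit vector and $a$ the maximum of $e^Tz$ on the support of $\nu$. Take $r=n$, $(Nx)_i=x[i]e$, and the unit ball as $X$. Let $y[i]=(e^Tu_i-a)_+$, which is the solution of an LCP with $M=I$. Then $\|y(Nx+\xi)\|\le\|x\|$ almost surely.

Let $w$ range over the $\binom nk$ unit vectors with $k$ coordinates equal to $k^{-1/2}$. Take $f_w=F_w$ from (15), with $\beta=\sqrt{1-1/(2k)}$ and $\eta=(1-\beta)/2$. Distinct $w,w'$ satisfy $\|w+w'\|\le2\beta$, so the cones $\mathcal K_w$ are disjoint. Consequently $\sum_w|\theta_w(x)|\le1$ for each $x\in X$.

At $x=w$, the coordinates of $y$ outside the support of $w$ vanish. Hence $\|y-w\|\le\eta/4$ with a positive probability that depends only on $k$ and $\nu$. Since $F_w(w)\le-\eta/2$ and $F_w\le0$, we have $\theta_w(w)\le-2\epsilon$ for some $\epsilon>0$ independent of $n$. A given $x$ is therefore $\epsilon$-optimal for at most $1/\epsilon$ vectors $w$.

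As in Theorem 2, fix the random choices of an algorithm with at most $j$ evaluations and run it on $f\equiv0$. Its queries meet at most $j$ cones, so it succeeds for at most $j+1/\epsilon$ vectors $w$. Averaging gives $j+1/\epsilon\ge\frac12\binom nk$. □

## 4. Conclusions.

For problem (2) under A1–A3, the number $\delta(\nu)GR$ separates polynomial from exponential evaluation complexity, for every shock law with finite mean. The part of a translation that can be imitated by reweighting the shocks can be searched by sampling. The rest can be extracted by complementarity constraints and is as hard as a deterministic problem. In particular, replacing a continuous density by a discrete law, however fine, moves the worst-case threshold from $0$ to $GR$.

The exponent in Theorem 1 is large, and we make no claim of practical efficiency. We have not treated the boundary case $\epsilon=\delta(\nu)GR$, discontinuous responses arising from $P_0$-matrices, or the here-and-now model. For laws such as the uniform law on a sphere, our lower bound concerns evaluations only.

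## References

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45** 501–555.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* **26** 193–205.

Bouchitté, G., G. Buttazzo, P. Seppecher. 1997. Energies with respect to a measure and applications to low dimensional structures. *Calculus of Variations and Partial Differential Equations* **5** 37–54.

Brieden, A. 2002. Geometric optimization problems likely not contained in APX. *Discrete and Computational Geometry* **28** 201–209.

Burtscheidt, J., M. Claus, S. Dempe. 2020. Risk-averse models in bilevel stochastic linear programming. *SIAM Journal on Optimization* **30** 377–406.

Cottle, R. W., J. S. Pang, R. E. Stone. 1992. *The linear complementarity problem.* Academic Press, New York.

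Cui, S., U. V. Shanbhag, F. Yousefian. 2023. Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. *Mathematical Programming* **198** 1153–1225.

Cutkosky, A., H. Mehta, F. Orabona. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *Proceedings of the 40th International Conference on Machine Learning.*

De, A., E. Mossel, J. Neeman. 2021. Robust testing of low-dimensional functions. *Proceedings of the 53rd ACM Symposium on Theory of Computing.* arXiv:2004.11642.

Fukushima, M., Y. Oshima, M. Takeda. 1994. *Dirichlet forms and symmetric Markov processes.* de Gruyter, Berlin.

Hazan, E., K. Y. Levy, S. Shalev-Shwartz. 2016. On graduated optimization for stochastic non-convex problems. *Proceedings of the 33rd International Conference on Machine Learning.* arXiv:1503.03712.

Kleinberg, R., Y. Li, Y. Yuan. 2018. An alternative view: when does SGD escape local minima? *Proceedings of the 35th International Conference on Machine Learning.* arXiv:1802.06175.

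Lin, G. H., X. Chen, M. Fukushima. 2003. Smoothing implicit programming approaches for stochastic mathematical programs with linear complementarity constraints. Manuscript, Kyoto University.

Lin, G. H., X. Chen, M. Fukushima. 2009. Solving stochastic mathematical programs with equilibrium constraints via approximation and smoothing implicit programming with penalization. *Mathematical Programming* **116** 343–368.

Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* **19** 1574–1609.

Nemirovski, A., D. Yudin. 1983. *Problem complexity and method efficiency in optimization.* Wiley, New York.

Ovchinnikov, S. 2002. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* **43** 297–302.

Patriksson, M., L. Wynter. 1999. Stochastic mathematical programs with equilibrium constraints. *Operations Research Letters* **25** 159–167.

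Shapiro, A., H. Xu. 2008. Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. *Optimization* **57** 395–418.

Shepp, L. A. 1965. Distinguishing a sequence of random variables from a translate of itself. *Annals of Mathematical Statistics* **36** 1107–1112.
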